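\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\snorm}[1]{\lVert #1\rVert_{\mathrm{s}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Online Policy Gradient with $\sqrt{T}$ Regret for\\ Partially Observed and Decentralized Linear Control}
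\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cassel and Koren showed that a policy gradient method, tuned from cost observations alone, learns a Linear Quadratic Regulator with regret $O(\sqrt{T\log T\log(T/\delta)})$. Their theorem requires a fully observed state, a single decision maker and a quadratic cost. We remove all three requirements and keep the same dependence on the horizon $T$ and the failure probability $\delta$. The system may have a hidden state of any order, and the cost may be any unknown smooth and strongly convex function. The actuators may belong to different agents, whose information is limited by any quadratically invariant pattern of delays and missing links. Each agent updates its own parameters from its own random bits and the common scalar cost. Regret is measured against the best linear controller, of any order, that respects the information pattern.
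\end{abstract}

\section{Introduction}

Policy gradient methods improve a controller by perturbing it and observing the resulting cost, without keeping a model of the system. The standard test case for their theory is the Linear Quadratic Regulator (LQR). There a learner sees the state of
\[
x_{t+1}=A_\star x_t+B_\star u_t+w_t
\]
and pays a quadratic function of the state and the action. Algorithms that estimate $A_\star$ and $B_\star$ have regret $\widetilde O(\sqrt T)$ \cite{AS11,CKM19,MTR19}, and matching lower bounds are known for Gaussian noise \cite{CCK20,SF20}. The first model-free bounds were of order about $T^{2/3}$ \cite{ALS19,KTR19}. Cassel and Koren \cite{CK21} closed this gap. Their policy gradient method has regret $O(\sqrt{T\log T\log(T/\delta)})$ with probability $1-\delta$, and its updates use nothing but the observed costs.

That theorem depends on the gradient domination of the LQR cost as a function of a state-feedback gain \cite{FGKM18}. With only noisy measurements of the state, as in Linear Quadratic Gaussian (LQG) control, the optimal controller needs memory and the usual parameterization has suboptimal stationary points \cite{TZL23}. When the actuators also have different information, there is in general no separation into a state estimator and a feedback gain. Yet tuning from the cost is especially useful in this case, since no single agent need see the whole system.

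Our main result, Theorem~\ref{thm:main}, gives a model-free policy gradient method with regret
\[
O\Big(\sqrt{T\log T\,\log(T/\delta)}\Big)
\]
for partially observed systems, quadratically invariant information patterns and general smooth, strongly convex costs. The bound holds on a single trajectory and for all $T$ simultaneously. Its constant is polynomial in bounds on the gains, decay rates, conditioning and input and output dimensions. It does not otherwise depend on the order of the system, which may be infinite, or on the information pattern. The agents exchange neither parameters nor gradients. We know of no earlier $\sqrt T$ regret bound, even a model-based one, for output feedback with unknown dynamics under a general quadratically invariant pattern.

The setting of \cite{CK21} is a special case of ours (Appendix~\ref{app:lqr}), and the improvement is in the hypotheses. On the LQR itself our polynomial factor is much larger than theirs, and we have not tried to reduce it. Our time per round is linear in the size of the controller, which grows like $\log T$. We assume that the system is stable or that a stabilizing static feedback is known.

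The proof has three parts. We use controllers that are linear in past measurements and past actions. First, we show that the cost is star-convex on a convex set of such controllers, and that switching arbitrarily within this set keeps the system stable. The set depends on the unknown system, so we cannot project onto it. Instead, an initial phase uses a randomized experiment whose expected cost is a penalty that holds the iterates inside the set.

Second, the experiment is expensive and has to stop, after which the parameterization is redundant. The descent direction that our analysis provides then needs more memory than the current controller has. We therefore lengthen the controller by a fixed number of lags at each gradient step. This gives gradient domination up to an error that shrinks with the optimality gap.

Third, we bound the cost of exploration. In \cite{CK21} the cost of switching controllers is shown to be quadratic in the perturbation radius, using the LQR value function and a symmetry between consecutive perturbations. We derive such a bound from the first-order optimality of the benchmark alone. It holds for any sequence of nearly optimal controllers in the set, however often they change.

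\paragraph{Related work.}
Our geometric epoch schedule, and the treatment of the iteration as gradient descent with small errors, come from \cite{CK21}. Li and Xie \cite{LX26} recently obtained high-probability sample complexity bounds for policy gradient with small batches, also for state feedback.

For partially observed systems with a single controller, $\widetilde O(\sqrt T)$ regret is attained by methods that identify the system \cite{SSH20,LAHA20a}, including with bandit cost feedback \cite{SNH23}. Polylogarithmic regret is possible against persistently exciting controllers \cite{LAHA20b}. The LQG landscape is studied in \cite{TZL23,ZT26}, and from a frequency-domain viewpoint in \cite{LLNZ25}. Policy gradient over input-output histories converges globally for noiseless systems \cite{ZFY23}. With noise, Sadamoto and Tanaka \cite{ST25} prove convergence to approximate stationary points. Fallah, Toso and Anderson \cite{FTA25} prove global convergence given a projector that is computed from the model. These policy search results do not bound regret. Lengthening a controller during training is also used in \cite{FLTMP26}, for domain randomization.

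In decentralized control, the closest result is that of Ye, Chi, Liao and Gupta \cite{YCLG22}. They obtain $\sqrt T$ expected regret with a model-based method, for state feedback, quadratic costs and partially nested information. Derivative-free methods are known to find the optimum of finite-horizon quadratically invariant problems from repeated rollouts \cite{FZK20}, and stationary points of more general problems \cite{LTZL22}.

We use several classical tools: the Youla parameterization and its internal model form \cite{YJB76,GM82}, partial nestedness and quadratic invariance \cite{HC72,RL06}, gradient estimation by random perturbations \cite{Spall92,FKM05}, and the exponential weighting argument of Combes and Thomas \cite{CT73}.

\section{Preliminaries}

A \emph{filter} is a sequence of matrices $X=(X[k])_{k\ge0}$, identified with the series $X(z)=\sum_k X[k]z^k$. It acts on a signal by $(Xv)_t=\sum_k X[k]v_{t-k}$, and products of filters are convolutions. We write
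\[
\norm{X}^2=\sum_k\norm{X[k]}_F^2,\qquad |X|_\gamma=\sum_k e^{\gamma k}\norm{X[k]}_\op,\qquad |X|=|X|_0 .
\]
Then $|XY|_\gamma\le|X|_\gamma|Y|_\gamma$ and $\norm{XY}\le\min\{|X|\norm{Y},\norm{X}|Y|\}$. The projection $\Pi_H$ deletes all lags above $H$, and $X$ has \emph{order} $H$ if $\Pi_HX=X$. For such $X$,
\begin{equation}\label{eq:filters}
|X|_\gamma\le e^{\gamma H}\sqrt{H+1}\,\norm{X},\qquad
\norm{(I-\Pi_{H+k})(XY)}\le e^{-\gamma k}\norm{X}\,|Y|_\gamma .
\end{equation}
The first bound is Cauchy--Schwarz. The second holds because only the lags of $Y$ above $k$ contribute.

\subsection{Setup: Learning with Partial and Decentralized Information}

At rounds $t=1,2,\dots$ the system receives an action $u_t\in\R^{d_u}$ and a noise vector $w_t$. It produces a measurement $y_t\in\R^{d_y}$, a hidden vector $\zeta_t$ and a cost $c_t$:
\begin{equation}\label{eq:plant}
y=Gu+G_ww,\qquad \zeta=Zu+Z_ww,\qquad c_t=c(\zeta_t).
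\end{equation}
Here $G[0]=0$, so $y_t$ is determined before $u_t$ is chosen. The system starts at rest, meaning that all signals vanish for $t\le0$. The four filters, the noise law and the function $c$ are unknown.

\begin{assumption}[regularity]\label{ass:reg}
The learner knows an integer $\Gamma\ge\max\{d_u,d_y\}$ for which the following hold.
\begin{enumerate}
\item Each $X\in\{G,G_w,Z,Z_w\}$ satisfies $|X|_{1/\Gamma}\le\Gamma$.
\item The $w_t$ are i.i.d., with $\E w_t=0$, $\E w_tw_t^\top=I$ and $\norm{w_t}\le\Gamma$.
\item $G_w(z)G_w(z)^*\succeq\Gamma^{-2}I$ for $|z|=1$, and $Z(z)^*Z(z)\succeq\Gamma^{-2}I$ for $|z|=1$ and for $z=0$.
\item The function $c$ is twice continuously differentiable, $c(0)=\min c=0$, and $\Gamma^{-1}I\preceq\nabla^2c\preceq\Gamma I$.
\end{enumerate}
\end{assumption}

The third condition takes the place of the positive definite noise covariance and cost matrices of the LQR. An unstable system with a known stabilizing gain takes the form \eqref{eq:plant} once that gain is applied; see Appendix~\ref{app:lqr}. The dimension of $w_t$ equals $\E\norm{w_t}^2\le\Gamma^2$.

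Each coordinate $u^i$ of the action is chosen by its own agent. Agent $i$ receives coordinate $a$ of the measurement with delay $p_{ia}\in\{0,1,\dots,\infty\}$, and coordinate $a$ of the action with delay $q_{ia}\in\{1,2,\dots,\infty\}$. An infinite delay is a missing link. Every agent sees $c_t$ at the end of round $t$. The filters that the agents can apply to measurements and to actions form the spaces
\[
\cM=\{X: X[k]\in\R^{d_u\times d_y},\ X[k]_{ia}=0\text{ if }k<p_{ia}\},\quad
\cA=\{X: X[k]\in\R^{d_u\times d_u},\ X[k]_{ia}=0\text{ if }k<q_{ia}\}.
\]

\begin{assumption}[nested information]\label{ass:info}
$\cM G\subseteq\cA$ and $\cA\cM\subseteq\cM$.
\end{assumption}

In words, an agent knows the actions that have influenced its measurements, and it knows the measurements that were available when those actions were chosen. A single centralized controller, with $p\equiv0$ and $q\equiv1$, always satisfies this. The assumption implies $\cM G\cM\subseteq\cM$, which for delay patterns is quadratic invariance \cite{RL06}. Conversely, suppose that $\cM G\cM\subseteq\cM$, and let $g_{a'a}$ be the first nonzero lag of $G_{a'a}$. Then Assumption~\ref{ass:info} holds with $q_{ia}=\min_{a'}(p_{ia'}+g_{a'a})$. If the agents share their random bits, these actions need not be transmitted, because the second inclusion lets the recipient recompute them.

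Let $\bar y=G_ww$ be the measurement under zero actions. A linear controller $u=Fy$ with $F\in\cM$ produces $u=Q\bar y$, where $Q=\sum_{k\ge0}(FG)^kF\in\cM$ is its Youla parameter. Every $Q\in\cM$ arises in this way, from $F=\sum_{k\ge0}(-QG)^kQ$. Both sums are finite at each lag. Stabilizing controllers have $\norm{Q}<\infty$, and their long-run average cost is
\[
V(Q)=\E\,c\big(((Z_w+ZQG_w)w)_0\big),
\]
where the noise is extended to an i.i.d.\ sequence over all integers. The benchmark and the regret are
\[
J_\star=\min\{V(Q):Q\in\cM,\ \norm{Q}<\infty\},\qquad R_T=\sum_{t=1}^T(c_t-J_\star).
\]

\paragraph{Constants.}
We write $\poly$ for a factor $\Gamma^{C}$, where $C$ is an absolute constant that may differ between occurrences. Assumption~\ref{ass:reg} remains true when $\Gamma$ is increased, so we assume that $\Gamma$ exceeds an absolute constant $\Gamma_0$. This constant is fixed last, after the finitely many exponents in the proof. In particular, we may use $\poly\cdot e^{-\Gamma}\le1$.

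\subsection{Smooth Optimization}

Let $f$ be twice continuously differentiable, with $\norm{\nabla^2f}_\op\le1/\eta$ on the segment from $x$ to $x-\eta g$. Taylor's theorem gives
\begin{equation}\label{eq:descent}
f(x-\eta g)\le f(x)-\frac\eta2\norm{\nabla f(x)}^2+\frac\eta2\norm{g-\nabla f(x)}^2 .
\end{equation}
Let $U$ and $\tilde U$ be uniform on the unit sphere and the unit ball of $\R^d$, respectively. If $f$ is continuously differentiable on the ball of radius $r$ around $x$, then the divergence theorem (see \cite{FKM05}) and the symmetry of $U$ give
\begin{equation}\label{eq:sphere}
\frac d{2r}\,\E\big[(f(x+rU)-f(x-rU))\,U\big]=\E\,\nabla f(x+r\tilde U).
\end{equation}

\subsection{Background on Output Feedback}

Parseval's identity gives $\Gamma^{-2}\norm D\le\norm{ZDG_w}\le\Gamma^2\norm D$. Also $\E\norm{(Xw)_0}^2=\norm X^2$ for any filter $X$. Hence $V$ is $\Gamma^{-5}$-strongly convex and $\Gamma^5$-smooth on the Hilbert space of square-summable filters in $\cM$. Let $\nabla V$ be its gradient in that space and $Q_\star$ its unique minimizer. Then
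\begin{equation}\label{eq:V}
\tfrac12\Gamma^{-5}\norm{Q-Q_\star}^2\le V(Q)-J_\star\le\tfrac12\Gamma^5\norm{Q-Q_\star}^2,\qquad
\norm{\nabla V(Q)}\le\Gamma^5\norm{Q-Q_\star}.
\end{equation}
Moreover $0\le J_\star\le V(0)\le\frac12\Gamma\norm{Z_w}^2\le\frac12\Gamma^5$, so $\norm{Q_\star}\le\Gamma^5$. There is no Riccati formula for $Q_\star$ in this generality, but it still decays exponentially.

\begin{lemma}[decay of the optimum]\label{lem:decay}
For $\gamma=\Gamma^{-8}$ we have $|Q_\star|_\gamma\le4\Gamma^{10}$.
\end{lemma}

The agents cannot optimize $Q$ directly, since computing $\bar y$ requires $G$. They work with the observed signal $s_t=(y_t,u_t)$. From now on a \emph{controller} is a filter $K=[K^y,K^u]$ in $\cK=\cM\times\cA$, and \emph{playing} it means choosing $u_t=(Ks)_t$. Row $i$ of $K$ belongs to agent $i$. Let $\cK_H$ be the controllers of order $H$. Whatever the past actions were,
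\begin{equation}\label{eq:loop}
Ks=K^y\bar y+E_Ku,\qquad\text{where}\quad E_K=K^u+K^yG\in\cA .
\end{equation}
If $|E_K|<1$, the Youla parameter and the average cost of $K$ are
\[
Q_K=(I-E_K)^{-1}K^y\in\cM,\qquad J(K)=V(Q_K).
\]
The controller $K_\star=[Q_\star,-Q_\star G]\in\cK$ has $E_{K_\star}=0$ and $J(K_\star)=J_\star$.

\begin{definition}[safe controllers]
Fix $0<\theta\le\Gamma^{-9}$. A controller $K$ is \emph{safe} if $\snorm K\le1$, where
\[
\snorm K=\max\{\Gamma^{-10}|K^y|_\theta,\ \Gamma^{11}|E_K|_\theta\}.
\]
\end{definition}

Since $E_K$ is linear in $K$, this is a norm, and $\snorm K\le\Gamma^{13}|K|_\theta$. A safe $K$ has $|(I-E_K)^{-1}|\le2$ and $|Q_K|\le2\Gamma^{10}$.

\begin{lemma}[stability]\label{lem:stable}
Let $B\ge\Gamma^{13}$. Consider a trajectory of \eqref{eq:plant}, indexed by all integers, whose noise has norm at most $\Gamma$ and whose actions before round $t_0$ have norm at most $B$. Suppose that each action from $t_0$ on follows one of two rules: it is a prescribed vector of norm at most $B$, or it is $\Sigma_t(K^{(t)}s)_t$ with $K^{(t)}$ safe and $\norm{\Sigma_t}_\op\le1$. Then $\norm{u_t}\le B$ and $c_t\le\poly\cdot B^2$ for all $t$. If two such trajectories share their noise and their rules from $t_0$ on, then
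\[
|c_t-c'_t|\le\poly\cdot B^2e^{-\theta(t-t_0)}\qquad(t\ge t_0).
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:tech}. The stationary trajectories $u=Q_\star\bar y$ and $u=Q_K\bar y$, for safe $K$, have actions of norm at most $4\Gamma^{12}$. Either can therefore serve as the past in Lemma~\ref{lem:stable}.

\section{Algorithm and Overview of Analysis}

Algorithm~\ref{alg:main} takes one gradient step per epoch. To estimate the gradient, the agents repeatedly perturb their rows of the current controller and compare the costs of opposite perturbations. Let $d^i_j$ be the number of free coefficients in row $i$ of $\cK_{H_j}$. An agent with $d^i_j=0$ keeps its row at zero.

The first $n$ epochs form a warm-up. During it the order is fixed, and each evaluation is followed by a \emph{probe}. In a probe the agents excite the system with random signs and then apply the controller's output once, scaled down and with random signs. The vectors $\xi_t\in\{\pm1\}^{d_u}$ are independent and uniform, and agent $i$ draws coordinate $i$. After the warm-up there are no probes, and the order grows in every epoch. New coefficients start at zero.

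\begin{algorithm}[ht]
\caption{Online Policy Gradient with Growing Memory}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{input:} the parameters of Theorem~\ref{thm:main}; set $K_0=0$
\For{epoch $j=0,1,2,\dots$}
  \For{$l=1,\dots,m_j$}
    \State each agent $i$ draws row $U_l^i$ of $U_l\in\cK_{H_j}$ uniformly from the unit sphere of $\R^{d_j^i}$
    \For{each sign $\pm$}
      \State play $K=K_j\pm r_jU_l$ for $2\tau_j$ rounds; let $v_l^\pm$ be the mean of the last $\tau_j$ costs
      \If{$j<n$} \Comment{probe}
        \State play $u_t=\lambda\xi_t$ for $\tau_j$ rounds
        \State play $u_t=\lambda^{-1}\diag(\xi_t)(Ks)_t$ for one round; add $\Lambda c_t$ to $v_l^\pm$
      \EndIf
    \EndFor
  \EndFor
  \State each agent $i$ computes $\hat g_j^i=\frac{d_j^i}{2r_jm_j}\sum_{l=1}^{m_j}(v_l^+-v_l^-)U_l^i$
  \State each agent $i$ sets $K^i_{j+1}=K^i_j-\eta\hat g^i_j$
\EndFor
\end{algorithmic}
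\end{algorithm}

\begin{theorem}\label{thm:main}
There are absolute integer constants $C_1\ge20$, $C_2$ and $\Gamma_0$ with the following property. Let Assumptions~\ref{ass:reg} and~\ref{ass:info} hold with $\Gamma\ge\Gamma_0$, and let $\delta\in(0,1)$. Put $b=\Gamma^{C_1}$ and run Algorithm~\ref{alg:main} with
\begin{gather*}
h=\Gamma^9,\qquad \Lambda=\Gamma^{40},\qquad \lambda=b^{13},\qquad \eta=b^{-5},\qquad \nu=b^{-8},\qquad \theta=\nu/(8h),\\
\eps_j=\Gamma^5e^{-\nu j},\qquad n=\min\{j:\eps_j\le b^{-22}\},\qquad H_j=h\max\{1,\,j-n+2\},\\
r_j=b^{-4}\sqrt{\eps_j},\qquad \tau_j=(j+1)\Gamma/\theta,\qquad \ell_j=j+1+\log(1/\delta),\qquad m_j=\lceil\Gamma^{C_2}\ell_j/\eps_j^2\rceil .
\end{gather*}
Then, with probability at least $1-\delta$, for all $T\ge1$,
\[
R_T\le\Gamma^{O(1)}\sqrt{T\,\log(2T)\,\log(2T/\delta)} .
\]
The controller used at round $T$ has order at most $\Gamma^{O(1)}\log(2T)$.
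\end{theorem}

We always apply Lemma~\ref{lem:stable} with $B=\lambda\Gamma=\poly$. All controllers used in epoch $j$ lie in the ball
\[
\cB_j=\{K\in\cK_{H_j}:\norm{K-K_j}\le br_j\}.
\]
The proof of the theorem rests on two lemmas. The first, proved in Section~\ref{sec:opt}, says that these balls consist of safe and nearly optimal controllers.

\begin{lemma}[exploitation]\label{lem:exploit}
With probability at least $1-\delta/2$, for every $j\ge0$, every $K\in\cB_j$ is safe and satisfies $J(K)-J_\star\le b\eps_j$.
\end{lemma}

The second passes from average costs to the costs actually paid, which include the transients after each switch. It is proved in Section~\ref{sec:explore}. Let $T_j$ be the length of epoch $j$.

\begin{lemma}[exploration cost]\label{lem:explore}
Let $j\ge n$ and condition on the history before epoch $j$. Suppose that the conclusion of Lemma~\ref{lem:exploit} holds for $\cB_0,\dots,\cB_j$. With probability at least $1-\frac12e^{-\ell_j}$, the regret over every initial segment of epoch $j$ is at most $\poly\cdot T_j\eps_j$.
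\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\sum_j\frac12e^{-\ell_j}\le\delta/2$, the conclusions of both lemmas hold in all epochs with probability at least $1-\delta$. We work on this event. Every cost is then at most $\poly$, by Lemma~\ref{lem:stable}. The parameters satisfy $n\le\poly$ and
\begin{equation}\label{eq:length}
(j+1)\ell_j/\eps_j^2\le T_j\le\poly\cdot(j+1)\ell_j/\eps_j^2 .
\end{equation}
Epochs $0,\dots,n$ thus last $T'\le\poly\cdot\log(2/\delta)$ rounds in total. They contribute at most $\poly\cdot\min\{T,T'\}\le\poly\cdot\sqrt{TT'}$ to $R_T$, and their controllers have order at most $2h$.

Suppose that round $T$ lies in an epoch $j>n$. The numbers $1/\eps_k$ grow geometrically at rate $\nu=1/\poly$, so the remaining regret is at most
\[
\poly\cdot\sum_{k=n+1}^jT_k\eps_k\le\poly\cdot(j+1)\ell_j/\eps_j .
\]
By \eqref{eq:length}, $T\ge T_{j-1}\ge(j+1)\ell_j/(8\eps_j^2)$. The last display is therefore at most $\poly\cdot\sqrt{T(j+1)\ell_j}$. The same inequality gives $e^{\nu j}\le\Gamma^5\sqrt{8T}$. Hence $j+1\le\poly\cdot\log(2T)$ and $\ell_j\le\poly\cdot\log(2T/\delta)$. This proves the regret bound and the bound on $H_j$.
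\end{proof}

\section{Optimization Analysis}\label{sec:opt}

We first identify the function that the algorithm descends and establish its geometry. We then bound the error of the gradient estimates and prove Lemma~\ref{lem:exploit}.

\subsection{Approximate Gradient Domination}\label{sec:geometry}

The exponents hidden in $\poly$ in this subsection do not depend on $C_1$. The arguments use $\theta$ and $\lambda$ only through $0<\theta\le1/h$ and $\lambda\ge1$. We choose $C_1$ so that $b$ exceeds the polynomial factors obtained in the proofs of Lemmas~\ref{lem:smooth} and~\ref{lem:PL}.

Consider an idealized probe of $K$ that ends at round $0$, with noise and excitation extending into the infinite past. By \eqref{eq:loop}, its last action is $\diag(\xi_0)a_K$, where
\[
a_K=(E_K\xi)_0+\lambda^{-1}(K^y\bar y)_0 .
\]
Its last hidden vector is $\bar\zeta+Z[0]\diag(\xi_0)a_K$, with $\bar\zeta$ not depending on $K$. Define the penalty
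\[
P(K)=\E\big[c(\bar\zeta+Z[0]\diag(\xi_0)a_K)-c(\bar\zeta)\big].
\]
The vector $a_K$ is linear in $K$, so $P$ is convex. The signs $\xi_0$ are centered and independent of $(\bar\zeta,a_K)$, so $P(0)=0$ and $\nabla P(0)=0$. By Assumption~\ref{ass:reg}, the second derivative of $P$ in a direction $D$ lies between $\Gamma^{-3}\E\norm{a_D}^2$ and $\Gamma^3\E\norm{a_D}^2$ at every point. Since $\E\norm{a_D}^2=\norm{E_D}^2+\lambda^{-2}\norm{D^yG_w}^2$, we obtain
\begin{equation}\label{eq:P}
\tfrac12\Gamma^{-3}\norm{E_K}^2\le P(K)\le\tfrac12\Gamma^3\big(\norm{E_K}^2+\lambda^{-2}\norm{K^yG_w}^2\big),\qquad \norm{\nabla^2P}_\op\le\poly .
\end{equation}

The objective of epoch $j$ is the nonnegative function
\[
\Psi_j=\begin{cases}J-J_\star+\Lambda P,& j<n,\\ J-J_\star,& j\ge n.\end{cases}
\]
Its gradient and Hessian are always taken within $\cK_{H_j}$. The penalty keeps the warm-up iterates away from the boundary of the safe set.

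\begin{lemma}\label{lem:trap}
If $K\in\cK_h$ is safe and $\Psi_0(K)\le\Gamma^5$, then $\snorm K\le1/4$.
\end{lemma}

\begin{proof}
By \eqref{eq:V}, $\norm{Q_K}\le3\Gamma^5$, so $\norm{K^y}=\norm{(I-E_K)Q_K}\le4\Gamma^5$. Then \eqref{eq:filters} gives $|K^y|_\theta=O(\Gamma^{9.5})$. By \eqref{eq:P}, $\norm{E_K}^2\le2\Gamma^8/\Lambda=2\Gamma^{-32}$, and so $|\Pi_{2h}E_K|_\theta=O(\Gamma^{-11.5})$. The lags of $E_K$ above $2h$ involve only the lags of $G$ above $h$. They contribute at most
\[
|K^y|_\theta\,|(I-\Pi_h)G|_\theta\le\Gamma^{11}e^{1-h/\Gamma}
\]
to $|E_K|_\theta$. Thus $\snorm K=O(\Gamma^{-1/2})$, which is at most $1/4$ for $\Gamma\ge\Gamma_0$.
\end{proof}

Differentiating $(I-E_K)Q_K=K^y$ in a direction $D\in\cK$ gives the first and second derivatives
\begin{equation}\label{eq:dQ}
Q'_K[D]=(I-E_K)^{-1}(D^y+E_DQ_K),\qquad Q''_K[D,D]=2(I-E_K)^{-1}E_D\,Q'_K[D].
\end{equation}
Both belong to $\cM$, by Assumption~\ref{ass:info}. For safe $K$ we have $\norm{Q_K'[D]}\le\poly\cdot\norm D$, whatever the order of $D$. If $D$ has order $H$, then \eqref{eq:filters} also gives $\norm{Q''_K[D,D]}\le\poly\cdot\sqrt{H+1}\,\norm D^2$.

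\begin{lemma}[local smoothness]\label{lem:smooth}
Let $K\in\cK_{H_j}$ satisfy $\Psi_j(K)\le\eps$, where $(H_j+1)\eps\le\Gamma^{15}$. Let $\cB\subseteq\cK_{H_j}$ be a ball of safe controllers with center $K$ and radius at most $\sqrt\eps$. Then, throughout $\cB$,
\[
\Psi_j\le b\eps,\qquad\norm{\nabla\Psi_j}\le b\sqrt\eps,\qquad\norm{\nabla^2\Psi_j}_\op\le b .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:V} and the bound on $Q'$, every $L\in\cB$ has $\norm{Q_L-Q_\star}\le\poly\cdot\sqrt\eps$. Hence $J(L)-J_\star\le\poly\cdot\eps$, and both $\norm{\nabla V(Q_L)}$ and $\norm{\nabla J(L)}$ are at most $\poly\cdot\sqrt\eps$. The noise is bounded, so we may differentiate twice under the expectation. For $D\in\cK_{H_j}$ this gives
\[
|\nabla^2J(L)[D,D]|\le\Gamma^5\norm{Q'_L[D]}^2+\norm{\nabla V(Q_L)}\,\norm{Q''_L[D,D]}
\le\poly\cdot\Big(1+\sqrt{(H_j+1)\eps}\Big)\norm D^2 .
\]
It remains to treat $\Lambda P$ when $j<n$. This function is nonnegative, and its Hessian is bounded by $\poly$ on all of $\cK_h$. Therefore $\norm{\Lambda\nabla P(K)}^2\le\poly\cdot\Lambda P(K)\le\poly\cdot\eps$. Taylor's theorem then gives the same three bounds for $\Lambda P$ on $\cB$.
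\end{proof}

The next lemma replaces the gradient domination of the LQR cost. It involves the fixed filter
\[
\Xi=\begin{bmatrix}I+GQ_\star\\ Q_\star\end{bmatrix}\begin{bmatrix}I&-G\end{bmatrix}.
\]
By Lemma~\ref{lem:decay}, $|K_\star|_\gamma$ and $|\Xi|_\gamma$ are at most $\poly$. Note also that $\gamma h=\Gamma$.

\begin{lemma}[approximate gradient domination]\label{lem:PL}
Every safe $K\in\cK_{H_j}$ satisfies
\[
\sqrt{\Psi_j(K)}\le b\big(\norm{\nabla\Psi_j(K)}+\iota_j(K)\big),
\qquad\text{where}\quad
\iota_j(K)=\begin{cases}\lambda^{-1}+e^{-\Gamma},&j<n,\\ \norm{(I-\Pi_{H_j})((K-K_\star)\Xi)},&j\ge n.\end{cases}
\]
\end{lemma}

\begin{proof}
Write $Q,E,\Psi,\iota$ for the values at $K$. By \eqref{eq:V}, both $\norm{Q-Q_\star}$ and $\norm{\nabla V(Q)}$ are at most $\poly\cdot\sqrt\Psi$.

\emph{Case $j<n$.} We test the gradient against $K-K_\star$. Since $E_{K_\star}=0$ and $K^y+EQ=Q$, \eqref{eq:dQ} gives
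\[
Q_K'[K-K_\star]=(I-E)^{-1}(Q-Q_\star).
\]
Safety implies $|(I-E)^{-1}-I|\le2\Gamma^{-11}$. Strong convexity of $V$ and \eqref{eq:V} now yield the star-convexity inequality
\begin{equation}\label{eq:star}
\ip{\nabla V(Q)}{Q'_K[K-K_\star]}\ge J(K)-J_\star+\big(\tfrac12\Gamma^{-5}-2\Gamma^{-6}\big)\norm{Q-Q_\star}^2\ge J(K)-J_\star .
\end{equation}
The direction must lie in $\cK_h$, so let $\bar K=\Pi_hK_\star$. Then $\norm{\bar K-K_\star}\le\poly\cdot e^{-\Gamma}$, and \eqref{eq:P} gives $P(\bar K)\le\poly\cdot\iota^2$. By \eqref{eq:star} and the convexity of $P$,
\[
\ip{\nabla\Psi_j(K)}{K-\bar K}\ge\Psi-\poly\cdot\iota(\sqrt\Psi+\iota).
\]
To bound the length of the direction, write
\[
K^y-Q_\star=(Q-Q_\star)-EQ,\qquad K^u+Q_\star G=E-(K^y-Q_\star)G .
\]
By \eqref{eq:P}, $\norm E\le\poly\cdot\sqrt\Psi$, and so $\norm{K-\bar K}\le\poly\cdot(\sqrt\Psi+\iota)$. Together these bounds give
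\[
\Psi\le\poly\cdot(\norm{\nabla\Psi_j(K)}+\iota)(\sqrt\Psi+\iota).
\]
If $\sqrt\Psi\ge\iota$, divide by $\sqrt\Psi$. Otherwise the claim is immediate.

\emph{Case $j\ge n$.} Now $\Psi$ does not control $\norm{K-K_\star}$, and we use a different direction. Multiplying out,
\[
D:=(K-K_\star)\Xi=(K^y+EQ_\star-Q_\star)\,[I,\,-G]=(I-E)(Q-Q_\star)\,[I,\,-G].
\]
The last expression shows that $D\in\cK$, that $E_D=0$, and that $\norm D\le\poly\cdot\sqrt\Psi$. By \eqref{eq:dQ}, $Q'_K[D]=Q-Q_\star$. Convexity of $V$ then gives
\[
\Psi\le\ip{\nabla V(Q)}{Q'_K[D]}
=\ip{\nabla\Psi_j(K)}{\Pi_{H_j}D}+\ip{\nabla V(Q)}{Q_K'[(I-\Pi_{H_j})D]}.
\]
The right side is at most $\poly\cdot\sqrt\Psi\,(\norm{\nabla\Psi_j(K)}+\iota)$, which proves the claim.
\end{proof}

\subsection{Gradient Estimation}

The number of parameters grows linearly in $j$. Averaging $\tau_j$ costs in each evaluation offsets this growth, and it is the reason that the longer controllers add no logarithmic factor to the regret.

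\begin{lemma}[gradient estimation error]\label{lem:grad}
Condition on the history before epoch $j$. Suppose that $\cB_0,\dots,\cB_j$ contain only safe controllers, that $\Psi_j(K_j)\le\eps_j$, and that $(H_j+1)\eps_j\le\Gamma^{15}$. Then, with probability at least $1-\frac12e^{-\ell_j}$,
\begin{equation}\label{eq:graderr}
\norm{\hat g_j-\nabla\Psi_j(K_j)}\le\frac{\sqrt{\eps_j}}{4b}.
\end{equation}
\end{lemma}

\begin{proof}
In this proof the exponents in $\poly$ depend on $C_1$ but not on $C_2$. The conclusions of Lemma~\ref{lem:smooth} hold on $\cB_j$. Let $\check v_l^\pm$ be the value that an evaluation would return if the system were at rest when it began, with the same noise and signs. The triples $(U_l,\check v_l^+,\check v_l^-)$ are i.i.d.\ over $l$. Put $Y_l=\check v_l^+-\check v_l^-$, and let $\check g$ be the estimate $\hat g_j$ with $v_l^+-v_l^-$ replaced by $Y_l$.

\emph{Transients.} Every recorded cost follows at least $\tau_j$ rounds of the same controller, or of excitation. We apply Lemma~\ref{lem:stable} to compare the trajectory started at rest with the true one. We also compare it with the stationary trajectory of the controller and, if $j<n$, with the idealized probe. Since $\theta\tau_j=\Gamma(j+1)$,
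\begin{align*}
|v_l^\pm-\check v_l^\pm|&\le\poly\cdot e^{-\Gamma(j+1)},\\
\big|\E[Y_l\mid U_l]-\Psi_j(K_j+r_jU_l)+\Psi_j(K_j-r_jU_l)\big|&\le\poly\cdot e^{-\Gamma(j+1)} .
\end{align*}
We have $d_j^i\le\poly\cdot(j+1)$. These two errors therefore change the estimate and its mean by at most
\[
\poly\cdot(j+1)e^{-\Gamma(j+1)}/r_j\le\poly\cdot e^{-\Gamma}\sqrt{\eps_j}\le\sqrt{\eps_j}/(12b).
\]

\emph{Smoothing.} Apply \eqref{eq:sphere} to row $i$, conditionally on the other rows. Apart from the transient error, $\E\check g^i$ is an average of row $i$ of $\nabla\Psi_j$ over points within distance $\sqrt{d_u}\,r_j$ of $K_j$. The Hessian is bounded by $b$. The resulting bias over all rows is thus at most $b\,d_ur_j\le\sqrt{\eps_j}/(12b)$.

\emph{Fluctuations.} We claim that the sub-Gaussian norm of $Y_l$ satisfies
\begin{equation}\label{eq:psi2}
\norm{Y_l}_{\psi_2}\le\poly/\sqrt{\tau_j}.
\end{equation}
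For $j<n$, both $|Y_l|$ and $\tau_j$ are at most $\poly$, so the claim holds. For $j\ge n$, fix $U_l$. A safe controller $K$ started at rest gives $\zeta=(Z_w+ZQ_KG_w)w$, and $|Z_w+ZQ_KG_w|\le\poly$. Changing one of the $4\tau_j$ noise vectors therefore changes $Y_l$ by at most $\poly/\tau_j$. By Lemma~\ref{lem:mcd}, $Y_l-\E[Y_l\mid U_l]$ obeys the bound \eqref{eq:psi2}. So does the conditional mean: $0\le\Psi_j\le b\eps_j$ on $\cB_j$, so the mean is at most $\poly\cdot\eps_j$ in absolute value, and $\eps_j\sqrt{\tau_j}\le\poly$. This proves the claim.

Now apply Lemma~\ref{lem:vector} to each row, with $x=\ell_j+\log(4d_u)$. We have $d_j^i+x\le\poly\cdot\ell_j\le m_j$ if $C_2$ is large enough, and $d_j^i\le\poly\cdot\tau_j$. With probability at least $1-\frac12e^{-\ell_j}$,
\[
\norm{\check g-\E\check g}\le\frac{\poly}{r_j}\max_i\sqrt{\frac{d_j^i\,\ell_j}{\tau_jm_j}}\le\poly\cdot\Gamma^{-C_2/2}\sqrt{\eps_j}.
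\]
We fix $C_2$ so that this is at most $\sqrt{\eps_j}/(12b)$. Adding the three contributions gives \eqref{eq:graderr}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exploit}}

\begin{proof}
We begin with two consequences of the parameter choices. Let $D\in\cK_{H_j}$ have $\norm D\le br_j=b^{-3}\sqrt{\eps_j}$. By \eqref{eq:filters},
\[
\snorm D\le\Gamma^{13}b^{-3}e^{\theta H_j}\sqrt{(H_j+1)\eps_j}.
\]
For $j<n$ we have $(H_j+1)\eps_j\le2\Gamma^{14}$, and hence
\begin{equation}\label{eq:step1}
\snorm D\le1/4 .
\end{equation}
For $j=n+k$ with $k\ge0$, use $H_j+1\le e^{2\theta H_j}/\theta$, together with $\theta H_j=\nu(k+2)/8$ and $\eps_j\le b^{-22}e^{-\nu k}$. This gives
\begin{equation}\label{eq:step2}
e^{\theta H_j}\sqrt{(H_j+1)\eps_j}\le3\Gamma^{4.5}b^{-7}e^{-\nu k/4},\qquad \snorm D\le b^{-9}e^{-\nu k/4}.
\end{equation}
The last bounds sum over $k\ge0$ to at most $5/b\le1/4$. In both cases $(H_j+1)\eps_j\le\Gamma^{15}$.

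We prove the following by induction on $j$. If \eqref{eq:graderr} holds in all epochs before $j$, then
\begin{enumerate}
\item[(a)] $K_{j'+1}\in\cB_{j'}$ for all $j'<j$;
\item[(b)] $\Psi_j(K_j)\le\eps_j$;
\item[(c)] $\snorm{K_{j'}}\le1/4$ for all $j'\le\min\{j,n\}$.
\end{enumerate}
Together with \eqref{eq:step1} and \eqref{eq:step2}, statements (a) and (c) imply that every controller in $\cB_0,\dots,\cB_j$ has $\snorm\cdot\le1/2$ and is therefore safe. The three statements hold for $j=0$, because $K_0=0$ and $\Psi_0(0)\le V(0)\le\Gamma^5$. Assume them for $j$, and assume \eqref{eq:graderr} in epoch $j$.

We first show that the error term in Lemma~\ref{lem:PL} is small:
\begin{equation}\label{eq:iota}
\iota_j(K_j)\le\sqrt{\eps_j}/(4b).
\end{equation}
For $j<n$ this follows from $\iota_j\le2b^{-13}$ and $\sqrt{\eps_j}\ge b^{-11}$. For $j\ge n$, write
\[
K_j-K_\star=K_n-K_\star+\sum_{j'=n}^{j-1}(K_{j'+1}-K_{j'}).
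\]
The controller $K_n$ has order $h$ and, being safe, has norm at most $\poly$. The step taken in epoch $j'$ has order $H_j-(j-j')h$ and norm at most $\sqrt{\eps_{j'}}$. Multiply by $\Xi$ and apply \eqref{eq:filters} to each term, using $|K_\star\Xi|_\gamma\le\poly$ for the term $K_\star$. We get
\[
\iota_j(K_j)\le\poly\cdot\Big(e^{-\Gamma(j-n+1)}+\sum_{j'=n}^{j-1}e^{-\Gamma(j-j')}\sqrt{\eps_{j'}}\Big).
\]
We have $1\le b^{11}\sqrt{\eps_{n-1}}$, and $\sqrt{\eps_{j'}}\le2^{j-j'}\sqrt{\eps_j}$ for all $j'\le j$. The right side is therefore at most $\poly\cdot\sqrt{\eps_j}\sum_{k\ge1}(2e^{-\Gamma})^k$, which proves \eqref{eq:iota}.

By Lemma~\ref{lem:smooth} and \eqref{eq:graderr}, $\eta\norm{\hat g_j}\le2\eta b\sqrt{\eps_j}=2r_j$. Hence $K_{j+1}\in\cB_j$, which is (a). Lemma~\ref{lem:PL} gives
\[
\norm{\nabla\Psi_j(K_j)}^2\ge\Psi_j(K_j)/(2b^2)-\iota_j(K_j)^2 .
\]
Substituting this, \eqref{eq:graderr} and \eqref{eq:iota} into \eqref{eq:descent},
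\[
\Psi_j(K_{j+1})\le\Big(1-\frac\eta{4b^2}\Big)\Psi_j(K_j)+\frac{\eta\,\eps_j}{16b^2}\le\Big(1-\frac3{16b^7}\Big)\eps_j\le\eps_{j+1}.
\]
Since $\Psi_{j+1}\le\Psi_j$, this proves (b). If $j<n$, then $K_{j+1}$ is safe, has order $h$ and satisfies $\Psi_0(K_{j+1})\le\Gamma^5$, so Lemma~\ref{lem:trap} gives (c). If $j\ge n$, statement (c) is unchanged. This completes the induction.

The hypotheses of Lemma~\ref{lem:grad} thus hold up to and including the first epoch in which \eqref{eq:graderr} fails. The probability that such an epoch exists is at most $\sum_j\frac12e^{-\ell_j}\le\delta/2$. If there is none, all the balls $\cB_j$ are safe, and (b) and Lemma~\ref{lem:smooth} give $J-J_\star\le\Psi_j\le b\eps_j$ on $\cB_j$.
\end{proof}

\section{Exploration Cost Analysis}\label{sec:explore}

Switching between $\eps$-optimal controllers can move the actions by order $\sqrt\eps$. A cost of that order for each switch would destroy the regret bound. The next lemma shows that the first-order effects cancel over time. The reason is that each deviation from the optimal action is a linear function of information that the benchmark was also allowed to use.

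\begin{lemma}[switching]\label{lem:switch}
Let $K^{(t_0)},\dots,K^{(t_1)}$ be a fixed sequence of safe controllers with $J(K^{(t)})-J_\star\le\eps\le1$. Suppose that they are played after an arbitrary history whose actions have norm at most $B=\lambda\Gamma$. Then, conditionally on that history,
\[
\E\sum_{t=t_0}^{t_1}(c_t-J_\star)\le\poly\cdot\big((t_1-t_0+1)\eps+1\big).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:stable}, replacing the history changes the total cost by at most $\poly$. We may therefore take the noise to be i.i.d.\ over all integers, and the actions before $t_0$ to be those of $u^\star=Q_\star\bar y$. Let $\zeta^\star=Zu^\star+Z_ww$, so that $\E c(\zeta^\star_t)=J_\star$. Let $\Delta_t=u_t-u^\star_t$, which vanishes for $t<t_0$.

Write $E_t$ and $Q_t$ for $E_{K^{(t)}}$ and $Q_{K^{(t)}}$. By \eqref{eq:loop}, for $t\ge t_0$,
\begin{equation}\label{eq:dev}
\Delta_t=\big((I-E_t)(Q_t-Q_\star)\bar y\big)_t+\sum_{k\ge1}E_t[k]\Delta_{t-k}.
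\end{equation}
The first term has root mean square at most $\poly\cdot\sqrt\eps$, by \eqref{eq:V}. Since $|E_t|\le1/2$, induction on $t$ gives
\begin{equation}\label{eq:rms}
(\E\norm{\Delta_t}^2)^{1/2}\le\poly\cdot\sqrt\eps .
\end{equation}
Each filter $E_t[k]z^k$ lies in $\cA$, and $\cA\cM\subseteq\cM$. A second induction on \eqref{eq:dev} therefore shows that $\Delta_t=(D_t\bar y)_t$ for a deterministic, square-summable $D_t\in\cM$. By stationarity and the optimality of $Q_\star$,
\begin{equation}\label{eq:orth}
\sum_{k\ge0}\E\ip{\nabla c(\zeta^\star_{t+k})}{Z[k]\Delta_t}
=\E\ip{\nabla c(\zeta_0^\star)}{(ZD_t\bar y)_0}=\ip{\nabla V(Q_\star)}{D_t}=0 .
\end{equation}

Since $\zeta=\zeta^\star+Z\Delta$, smoothness of $c$ gives
\[
\E\sum_{t=t_0}^{t_1}(c_t-J_\star)\le\sum_{t=t_0}^{t_1}\ \sum_{k=0}^{t_1-t}\E\ip{\nabla c(\zeta^\star_{t+k})}{Z[k]\Delta_t}+\frac\Gamma2\sum_{t=t_0}^{t_1}\E\norm{(Z\Delta)_t}^2 .
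\]
By \eqref{eq:rms}, the second sum contributes at most $\poly\cdot\eps$ per round. By \eqref{eq:orth}, each inner sum in the first term equals minus the corresponding sum over $k>t_1-t$. The first term is thus at most $\poly\cdot\sqrt\eps\sum_kk\norm{Z[k]}_\op\le\poly$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:explore}}

\begin{proof}
Condition also on the directions $U_1,\dots,U_{m_j}$, which are independent of the noise. The epoch has no probes, so it plays a fixed sequence of safe controllers, each with $J-J_\star\le b\eps_j\le1$. By Lemma~\ref{lem:switch}, every initial segment has expected regret at most $\poly\cdot(T_j\eps_j+1)$.

Changing a single noise vector $w_t$ changes $c_t$ by at most $\poly$. By Lemma~\ref{lem:stable}, applied from round $t+1$, it also changes the sum of the later costs by at most $\poly$. Apply Lemma~\ref{lem:mcd} and take a union bound over the $T_j$ initial segments. With probability at least $1-\frac12e^{-\ell_j}$, the regret of every segment exceeds its expectation by at most
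\[
\poly\cdot\sqrt{T_j(\ell_j+\log(4T_j))}.
\]
By \eqref{eq:length}, $\log(4T_j)\le\poly\cdot\ell_j$ and $1\le\ell_j\le T_j\eps_j^2$. Both the expectation and the deviation are therefore at most $\poly\cdot T_j\eps_j$.
\end{proof}

\appendix

\section{Reducing State-Space Problems to Our Setting}\label{app:lqr}

Consider the possibly unstable system
\[
x_{t+1}=A_\star x_t+B_\star\tilde u_t+w^x_{t+1},\qquad y_t=C_\star x_t+w^y_t ,
\]
started at rest, with a positive definite quadratic cost in $\zeta_t=(x_t,\tilde u_t)$. The noise is i.i.d.\ and centered, with norm at most $W$ and covariance at least $\sigma^2I$. Let $w_t$ be the noise normalized to have identity covariance, so that $\norm{w_t}\le W/\sigma$. Suppose that a known static gain $F_0\in\cM$ makes $A_0=A_\star+B_\star F_0C_\star$ stable. Play $\tilde u_t=F_0y_t+u_t$, where $u_t$ is chosen by Algorithm~\ref{alg:main}. With $\Phi=(I-zA_0)^{-1}$, the system takes the form \eqref{eq:plant}, where
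\[
G=zC_\star\Phi B_\star,\qquad Z=\begin{bmatrix}z\Phi B_\star\\ I+zF_0C_\star\Phi B_\star\end{bmatrix}.
\]
All four filters decay at the rate of $\norm{A_0^k}_\op$. The filter $Z$ has the constant left inverse $[-F_0C_\star,\ I]$, which gives the required lower bound on $Z$.

\paragraph{Output feedback.}
The filter from $(w^x,w^y)$ to $y$ is $[C_\star\Phi,\ I+zC_\star\Phi B_\star F_0]$. It has the right inverse $\left[\begin{smallmatrix}-zB_\star F_0\\ I\end{smallmatrix}\right]$, which gives the lower bound on $G_w$. So Assumption~\ref{ass:reg} holds, with no controllability or observability condition.

Suppose that the open-loop impulse response $\tilde G$ satisfies Assumption~\ref{ass:info}. Then so does $G=\sum_k(\tilde GF_0)^k\tilde G$, because $\cM\tilde GF_0\subseteq\cM$. An agent that receives a coordinate of $\tilde u$ can recover the same coordinate of $u$, because $\cA F_0\subseteq\cM$. Every stabilizing controller $\tilde u=Fy$ with $F\in\cM$ is included in our benchmark, as $u=(F-F_0)y$.

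\paragraph{The LQR.}
Here $C_\star=I$, there is no $w^y$, and the information is centralized. The filter from $w^x$ to $y$ is $\Phi$, whose inverse $I-zA_0$ again gives the lower bound on $G_w$. In the notation of \cite{CK21}, $\norm{B_\star}_\op\le\psi$ and the cost matrices have eigenvalues in $[\alpha_0,1]$. Their initial gain is $(\kappa,1/(2\kappa^2))$-strongly stable, so
\[
\norm{F_0}_\op\le\kappa,\qquad\norm{A_0^k}_\op\le\kappa\big(1-1/(2\kappa^2)\big)^k .
\]
Assumption~\ref{ass:reg} thus holds with $\Gamma$ polynomial in $\kappa,\psi,W,1/\sigma,1/\alpha_0,d_x$ and $d_u$. The optimal gain is included in our benchmark. Theorem~\ref{thm:main} therefore recovers the regret bound of \cite[Theorem~1]{CK21}, up to the polynomial factor.

\section{Technical Lemmas}\label{app:tech}

\subsection{Decay of the Optimal Youla Parameter}

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
Write $\cT D=ZDG_w$. Let $X=Z_w+\cT Q_\star$ and $\zeta=(Xw)_0$, and define $Y[k]=\E[\nabla c(\zeta)w_{-k}^\top]$.

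We first compare $Y$ with $X$ one lag at a time. Replace $w_{-k}$ by an independent copy $w'$, and let $\zeta'$ be the resulting vector. Then $\zeta-\zeta'=X[k](w_{-k}-w')$ and
\[
Y[k]=\tfrac12\E\big[(\nabla c(\zeta)-\nabla c(\zeta'))(w_{-k}-w')^\top\big].
\]
Strong convexity of $c$ gives the first bound below. Smoothness and the Cauchy--Schwarz inequality give the second:
\begin{equation}\label{eq:lagwise}
\ip{Y[k]}{X[k]}\ge\Gamma^{-1}\norm{X[k]}_F^2,\qquad\norm{Y[k]}_F\le\Gamma\norm{X[k]}_F .
\end{equation}
Optimality of $Q_\star$ says that $\ip Y{\cT D}=0$ for every square-summable $D\in\cM$.

Fix an integer $N$, and let $\Omega$ multiply lag $k$ of a filter by $e^{2\gamma\min\{k,N\}}$. This operator is bounded, self-adjoint and preserves $\cM$. By convexity, $e^{2\gamma k}-1\le2\gamma\Gamma e^{k/\Gamma}$. Hence, for every square-summable $D$,
\[
\norm{\Omega^{\pm1}\cT\Omega^{\mp1}D-\cT D}\le\sum_{k,k'}\big(e^{2\gamma(k+k')}-1\big)\norm{Z[k]}_\op\norm{G_w[k']}_\op\norm D\le2\Gamma^{-5}\norm D .
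\]
Also $\norm{\Omega Z_w}\le\Gamma^2$, since $Z_w$ has at most $\Gamma^2$ columns. Put $S=\Omega Q_\star$, so that $\Omega X=\Omega Z_w+\Omega\cT\Omega^{-1}S$. Optimality in the direction $\Omega S$ gives $\ip{\Omega Y}{\Omega^{-1}\cT\Omega S}=0$. Using \eqref{eq:lagwise},
\[
\Gamma^{-1}\norm{\Omega X}^2\le\ip{\Omega Y}{\Omega X-\Omega^{-1}\cT\Omega S}\le\Gamma\norm{\Omega X}\big(\Gamma^2+4\Gamma^{-5}\norm S\big).
\]
Thus $\norm{\Omega X}\le\Gamma^4+4\Gamma^{-3}\norm S$, and
\[
\Gamma^{-2}\norm S\le\norm{\cT S}\le\norm{\Omega X}+\Gamma^2+2\Gamma^{-5}\norm S\le2\Gamma^4+6\Gamma^{-3}\norm S .
\]
For $\Gamma\ge12$ this gives $\norm S\le4\Gamma^6$. Letting $N\to\infty$ yields $\sum_ke^{4\gamma k}\norm{Q_\star[k]}_F^2\le16\Gamma^{12}$. By Cauchy--Schwarz, $|Q_\star|_\gamma\le4\Gamma^6(1-e^{-2\gamma})^{-1/2}\le4\Gamma^{10}$.
\end{proof}

\subsection{Stability under Switching}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
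Suppose that all actions before round $t$ have norm at most $B$. For a safe $K$, \eqref{eq:loop} gives $\norm{(Ks)_t}\le\Gamma^{12}+B/2\le B$. By induction, every action has norm at most $B$, and so $\norm{\zeta_t}\le2\Gamma B$. On this ball, $c$ is at most $2\Gamma^3B^2$ and is $2\Gamma^2B$-Lipschitz.

For two trajectories, put $\phi_t=e^{-\theta(t-t_0)}$. If a signal has norm at most $\phi_t$ at each time $t$, then its image under a filter $X$ has norm at most $|X|_\theta\phi_t$. We have $\norm{w_t-w'_t}\le2\Gamma\phi_t$ for all $t$, and $\norm{u_t-u'_t}\le2B\phi_t$ for $t<t_0$. If the latter bound holds before a round $t\ge t_0$, then \eqref{eq:loop} gives
\[
\norm{u_t-u_t'}\le2\Gamma^{12}\phi_t+B\phi_t\le2B\phi_t .
\]
It therefore holds in all rounds. Hence $\norm{\zeta_t-\zeta'_t}\le4\Gamma B\phi_t$, and the Lipschitz bound on $c$ finishes the proof.
\end{proof}

\section{Concentration Inequalities}

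We write $\norm Y_{\psi_2}=\inf\{a>0:\E e^{Y^2/a^2}\le2\}$.

\begin{lemma}[McDiarmid \cite{McD89}]\label{lem:mcd}
Let $Y$ be a function of $N$ independent variables that changes by at most $a$ when any one of them is changed. Then $\Pr(|Y-\E Y|\ge x)\le2e^{-2x^2/(Na^2)}$ for all $x\ge0$. In particular, $\norm{Y-\E Y}_{\psi_2}=O(a\sqrt N)$.
\end{lemma}

\begin{lemma}\label{lem:vector}
Let $(Y_l,U_l)$, $l=1,\dots,m$, be i.i.d.\ pairs, where $\norm{Y_l}_{\psi_2}\le\sigma$ and $U_l$ is uniform on the unit sphere of $\R^d$. The variable $Y_l$ may depend on $U_l$. If $x>0$ and $m\ge d+x$, then with probability at least $1-2e^{-x}$,
\[
\Big\|\frac1m\sum_{l=1}^mY_lU_l-\E[Y_1U_1]\Big\|=O\Big(\sigma\sqrt{\frac{d+x}{dm}}\Big).
\]
\end{lemma}

\begin{proof}
We use standard facts from \cite[Chapters 2--4]{Ver18}. For a unit vector $v$, $\norm{\ip v{U_l}}_{\psi_2}=O(d^{-1/2})$. The sub-exponential norm of a product is at most the product of the sub-Gaussian norms, so $Y_l\ip v{U_l}$ has sub-exponential norm $O(\sigma/\sqrt d)$. By Bernstein's inequality and $m\ge d+x$, its empirical mean is within $O(\sigma\sqrt{(d+x)/(dm)})$ of its expectation, except with probability $2\cdot5^{-d}e^{-x}$. Take a union bound over a $\frac12$-net of the sphere with at most $5^d$ points. The norm of a vector is at most twice its largest inner product with a point of the net.
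\end{proof}

\end{document}
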